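# A Short Proof of Collision Avoidance with Control Barrier Functions for Strongly Convex Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two state-dependent compact regions with nonempty interiors, described by $C^2$ convex inequalities with linearly independent active gradients. The inequalities of one region have positive definite Hessians. Thirugnanam, Zeng, and Sreenath proved three results for such a pair. While the regions are disjoint, the KKT solution of the minimum distance problem obeys an ODE along differentiable trajectories, in the sense of right derivatives. The squared distance is continuously differentiable where it is positive, with a gradient given by the KKT solution. Finally, for continuous control-affine dynamics with a compact input set, any measurable feedback satisfying the control barrier function (CBF) constraint keeps initially disjoint regions disjoint along all Filippov solutions. We give a short proof of all three results that invokes no theorem of parametric optimization or set-valued analysis. The gradient formula comes from the saddle inequality for the Lagrangian, safety from the convexity of a half-space, and the ODE from one limit of normalized difference quotients.

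## 1. Introduction

A natural way to keep two robots apart is to use the distance between them as a control barrier function (CBF) and to allow only inputs under which it decays at most exponentially. For convex bodies, two difficulties arise. The distance is the value of an optimization problem, so its differentiability is not evident. The resulting feedback may also be discontinuous, so the closed-loop system may have many trajectories.

Thirugnanam, Zeng, and Sreenath [19] resolved both difficulties for *strongly convex pairs* (Assumption 2.3). Their proof passes through several general theorems on parametric optimization and set-valued maps. In this work, we prove their three main theorems directly and with no added hypotheses. Beyond elementary analysis, we use the KKT theorem and, for one assertion about $C^\infty$ data, the classical implicit function theorem.

### 1.1. Related work and contributions

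#### 1.1.1. Differentiability of the minimum distance

The distance between two disjoint rigid convex bodies is $C^1$ in their poses when one body is strictly convex [5]. Chen et al. [2] compute its gradient with the two-sided comparison that underlies Danskin's theorem [3]. Their argument uses body coordinates in which the feasible set is fixed, so it does not cover regions that change shape. For convex programs with moving constraints, the corresponding comparison uses saddle points, as in the envelope theorems of Hogan [9] and Milgrom and Segal [14]. In [19], the gradient is instead deduced from the derivative of the KKT solution.

#### 1.1.2. Safety under discontinuous feedback

Barrier conditions for differential inclusions are studied in [8, 13]. Usevitch, Garg, and Panagou [20] prove invariance under measurable feasible inputs for locally Lipschitz dynamics and strict barrier functions with locally Lipschitz gradients. The proof in [19] requires only continuous dynamics. It combines calculus rules for the Filippov operator with upper semi-continuity of the set of feasible inputs.

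The *first main contribution* of this paper is a proof of the gradient formula and the safety theorem of [19] that never differentiates the KKT solution. One saddle inequality gives uniqueness of that solution, its continuity, and the gradient of the distance. Safety then follows because the CBF constraint confines the velocity to a half-space.

#### 1.1.3. Sensitivity of KKT solutions

Under linear independence and second-order conditions, KKT solutions are $C^1$ if strict complementarity holds [6]. Without it, they are Lipschitz [17] and directionally differentiable [10]; see [16] for a survey. The KKT solution ODE of [19] rests on [10]. The general theory has to construct the perturbed solution and bound its displacement before differentiating it.

The *second main contribution* is a proof of the ODE for strongly convex pairs with neither a local construction nor a Lipschitz estimate. A single limit shows that the difference quotients are bounded, that the linearized problem is solvable, and that the quotients converge. It treats degenerate and nondegenerate constraints together. The argument is an elementary form of the contingent derivative method of King and Rockafellar [11]; see also [4] for convex problems.

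The theorems below are those of [19], and the individual devices are classical. Besides the ideas just credited, we use the standard bound on multipliers from a strictly feasible point and the standard passage of Lyapunov inequalities to Filippov sets [7]. What we add is their combination into a short, complete proof. Table 1 shows what it replaces.

**Table 1.** Ingredients of the two proofs.

| Step | Proof in [19] | Proof here |
|---|---|---|
| Unique, continuous KKT solution | Continuity of set-valued maps [18], maximum theorem [1], second-order condition, [10, Thm. 2] | Saddle inequality (3.3) |
| Regularity of the distance up to contact | Maximum theorem, stability theorem of [12] | The same inequality |
| Gradient of the distance | Derivative of the KKT solution | The same inequality |
| Safety | Filippov sum and product rules, semi-continuity of the feasible inputs, subset property | One half-space |
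| Derivative of the KKT solution | [10, Thms. 1 and 4] | One normalized limit |

### 1.2. Notation

We keep the notation of [19] where possible. Superscripts $i,j$ label robots. A subscript $k$ selects a row, an index set as a subscript selects several rows, and $p$ indexes sequences. Norms are Euclidean, and $\mathcal B_\delta(x)$ is the open ball of radius $\delta$ about $x$. Vector inequalities hold componentwise. Directional derivatives are one-sided.

### 1.3. Paper structure

Section 2 sets up the problem, and Section 3 recalls Filippov solutions and the KKT conditions. Section 4 studies the KKT solution as a function of the state. Section 5 states the three theorems, Section 6 gives two examples that clarify their statements, and Section 7 concludes. The appendices contain the proofs not given in the text.

## 2. Problem description and outline of main results

### 2.1. Problem description

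Robots $i$ and $j$ have the joint state $x=(x^i,x^j)\in\mathcal X:=\mathcal X^i\times\mathcal X^j$, where $\mathcal X^i,\mathcal X^j\subset\mathbb R^n$ are open. Their stacked dynamics are

$$\dot x=f(x)+g(x)u,\qquad u\in\mathcal U, \tag{2.1}$$

with $f,g$ continuous and $\mathcal U$ compact. An obstacle is a robot without inputs. Robot $i$ carries the region

$$\mathcal C^i(x^i)=\{z^i\in\mathbb R^l: A^i_k(x^i,z^i)\le 0,\ k=1,\dots,r^i\},$$

and likewise for Robot $j$.

**Definition 2.1 (Smooth convex map).** The map $\mathcal C^i$ is a *smooth convex map* if:

1. each $A^i_k$ is $C^2$ on $\mathcal X^i\times\mathbb R^l$ and convex in $z^i$;
2. for every $x^i$ and $z^i\in\mathcal C^i(x^i)$, the gradients $\nabla_{z^i}A^i_k(x^i,z^i)$ with $A^i_k(x^i,z^i)=0$ are linearly independent (LICQ);
3. every $\mathcal C^i(x^i)$ is compact with nonempty interior.

Convexity in $z^i$ is implicit in [19, Def. 2.1] and is invoked as part of that definition in [19, App. A.2].

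**Definition 2.2 (Strongly convex map).** A smooth convex map is *strongly convex* if every $\nabla^2_{z^i}A^i_k$ is positive definite on $\mathcal X^i\times\mathbb R^l$.

**Assumption 2.3 (Strongly convex pair).** Both $\mathcal C^i$ and $\mathcal C^j$ are smooth convex maps, and at least one is strongly convex. We label the robots so that $\mathcal C^i$ is strongly convex.

Write $z=(z^i,z^j)$, stack all constraints into $A(x,z)$, and put $\mathcal C(x)=\mathcal C^i(x^i)\times\mathcal C^j(x^j)$. The two blocks of $A$ involve different variables, so LICQ holds for $A$ on $\mathcal C(x)$. The squared minimum distance is

$$h(x)=\min_z\{d(z):A(x,z)\le0\},\qquad d(z):=\|z^i-z^j\|^2. \tag{2.2}$$

The collision-free states form the set $\mathcal D:=\{x\in\mathcal X:h(x)>0\}$.

### 2.2. Outline of the main results

Under Assumption 2.3, problem (2.2) has a unique KKT solution $(z^*(x),\lambda^*(x))$ for $x\in\mathcal D$, and it depends continuously on $x$. Under the same assumption, we prove the following.

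1. *(KKT solution ODE, Theorem 5.1)* Along a differentiable trajectory in $\mathcal D$, the KKT solution has a right derivative, given by a linear system or a quadratic program (QP).
2. *(Derivative of minimum distance, Theorem 5.3)* The function $h$ is $C^1$ on $\mathcal D$, with $D_xh=\lambda^{*\top}D_xA$.
3. *(CBF-QP, Theorem 5.4)* If a measurable feedback satisfies the CBF constraint on $\mathcal D$, every Filippov solution starting in $\mathcal D$ stays there.

## 3. Background

### 3.1. Discontinuous dynamical systems

Let $u_{fb}:\mathcal X\to\mathcal U$ be measurable. The closed-loop vector field $\phi=f+gu_{fb}$ is locally bounded, and its Filippov set is

$$F[\phi](x)=\bigcap_{\delta>0}\ \bigcap_{\mathcal Q\text{ null}}\operatorname{cl}\operatorname{conv}\,\phi\big((\mathcal B_\delta(x)\cap\mathcal X)\setminus\mathcal Q\big).$$

A *Filippov solution* is an absolutely continuous curve $x:[t_0,T]\to\mathcal X$ with $\dot x(t)\in F[\phi](x(t))$ for almost all $t$. Such solutions exist locally for every measurable, locally bounded vector field [7]. The system is *strongly safe* if all Filippov solutions starting in $\mathcal D$ remain in $\mathcal D$.

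The only property of $F$ that we use is

$$F[\phi](x)\subset\operatorname{cl}\operatorname{conv}\,\phi(\mathcal B_\delta(x))\quad\text{whenever }\mathcal B_\delta(x)\subset\mathcal X. \tag{3.1}$$

This is also immediate from the definition by limits in [19, Eq. (3.3)].

### 3.2. KKT conditions and the saddle inequality

Let $L(x,z,\lambda)=d(z)+\lambda^\top A(x,z)$. A *KKT solution at $x$* is a pair $w=(z,\lambda)$ with

$$\nabla_zL(x,z,\lambda)=0,\qquad A(x,z)\le0,\qquad\lambda\ge0,\qquad\lambda_kA_k(x,z)=0\ \ \forall k. \tag{3.2}$$

The KKT theorem [15, Thm. 12.1] says that a minimizer of a problem with $C^1$ data has such a multiplier if LICQ holds there. Since $\mathcal C(x)$ is nonempty and compact, a KKT solution exists at every $x\in\mathcal X$.

If $(z,\lambda)$ is a KKT solution, then $z$ is a critical point of the convex function $L(x,\cdot,\lambda)$ and hence minimizes it. For $y\in\mathcal C(x)$, this gives $d(y)\ge L(x,y,\lambda)\ge L(x,z,\lambda)=d(z)$. Thus $h(x)=d(z)$, and we obtain the *saddle inequality*

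$$L(x,z,\mu)\ \le\ h(x)\ \le\ L(x,y,\lambda)\qquad\text{for all }\mu\ge0,\ y\in\mathbb R^{2l}. \tag{3.3}$$

## 4. Minimum distance and smoothness properties

### 4.1. Uniqueness and continuity of the KKT solution

**Lemma 4.1 (Uniqueness).** *Let Assumption 2.3 hold and $x\in\mathcal D$. There is exactly one KKT solution $w^*(x)=(z^*(x),\lambda^*(x))$ at $x$. Both blocks $\lambda^{i*}(x)$ and $\lambda^{j*}(x)$ are nonzero.*

*Proof.* Let $(z,\lambda)$ be a KKT solution. By stationarity,

$$(D_{z^j}A^j)^\top\lambda^j=-(D_{z^i}A^i)^\top\lambda^i=2(z^i-z^j)\ne0,$$

so both blocks are nonzero. It follows that $L(x,\cdot,\lambda)$ is strictly convex. Indeed, all its terms are convex, $\lambda^{i\top}A^i$ is strictly convex on lines along which $z^i$ varies, and $d$ is strictly convex on all other lines.

If $(z',\lambda')$ is another KKT solution, (3.3) gives $L(x,z',\lambda)\le h(x)=\min L(x,\cdot,\lambda)$, so $z'=z$. Then $(D_zA)^\top(\lambda-\lambda')=0$, and $\lambda-\lambda'$ is supported on the active constraints. LICQ gives $\lambda'=\lambda$. ∎

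**Lemma 4.2 (Continuity).** *Let Assumption 2.3 hold. Every $x\in\mathcal X$ has a neighborhood on which all KKT solutions are uniformly bounded. Moreover, $h$ is continuous on $\mathcal X$, the set $\mathcal D$ is open, and $w^*$ is continuous on $\mathcal D$.*

*Proof.* Let $y$ be an interior point of $\mathcal C(x)$. Then $A(x,y)<0$: a constraint active at $y$ would have a local maximum there, and its zero gradient would violate LICQ. Let $\Sigma$ be the boundary of an open ball containing $\mathcal C(x)$. Then $\max_kA_k(x,\cdot)>0$ on the compact set $\Sigma$. By continuity, there is $\eta>0$ such that all $x'$ near $x$ satisfy

$$A_k(x',y)\le-\eta\ \ \forall k,\qquad \mathcal C(x')\cap\Sigma=\emptyset.$$

Let $(z',\lambda')$ be a KKT solution at such an $x'$. The convex set $\mathcal C(x')$ contains $y$ and misses $\Sigma$, so $z'$ lies in the ball. By (3.3),

$$0\le h(x')\le L(x',y,\lambda')\le d(y)-\eta\textstyle\sum_k\lambda'_k,$$

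which bounds $\lambda'$.

Now let $x_p\to x$, with KKT solutions $w_p=(z_p,\lambda_p)$. This sequence is bounded. Conditions (3.2) pass to the limit, so each of its limit points is a KKT solution at $x$. Hence $h(x_p)=d(z_p)\to h(x)$. If $x\in\mathcal D$, Lemma 4.1 also gives $w_p\to w^*(x)$. ∎

These two lemmas suffice for the gradient formula and for safety. The next subsection serves only the ODE and the higher derivatives of $h$.

### 4.2. Directional derivative of the KKT solution

Fix $x\in\mathcal D$ and evaluate all functions at $(x,w^*(x))$. The constraints split into strictly active, degenerate, and inactive ones:

$$\mathcal J_1=\{k:\lambda_k^*>0\},\qquad \mathcal J_2=\{k:\lambda_k^*=A_k=0\},\qquad \mathcal J_{0c}=\{k:A_k<0\}.$$

For a direction $v\in\mathbb R^{2n}$ and an unknown $\mathring w=(\mathring z,\mathring\lambda)$, put $a=D_xA\,v+D_zA\,\mathring z$. The *linearized KKT system* (4.1) is

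$$\nabla_z^2L\,\mathring z+(D_zA)^\top\mathring\lambda+D_x\nabla_zL\,v=0, \tag{4.1a}$$

$$a_k=0\quad(k\in\mathcal J_1),\qquad \mathring\lambda_k=0\quad(k\in\mathcal J_{0c}), \tag{4.1b}$$

$$a_k\le0,\quad\mathring\lambda_k\ge0,\quad\mathring\lambda_ka_k=0\qquad(k\in\mathcal J_2). \tag{4.1c}$$

We also define the KKT residual and its Jacobians, which are the matrices $Q$ and $V$ of [19]:

$$e(x,w)=\begin{bmatrix}\nabla_zL(x,z,\lambda)\\ \operatorname{diag}(\lambda)A(x,z)\end{bmatrix},\qquad Q=D_we,\qquad V=-D_xe. \tag{4.2}$$

**Proposition 4.3 (Directional derivative).** *Let Assumption 2.3 hold and $x\in\mathcal D$. For every $v$, system (4.1) has exactly one solution $\mathring w(v)$. If $s_p\downarrow0$ and $(x_p-x)/s_p\to v$, then*

$$\frac{w^*(x_p)-w^*(x)}{s_p}\to\mathring w(v).$$

*If $\mathcal J_2=\emptyset$, then $Q$ is invertible and $\mathring w(v)=Q^{-1}Vv$.*

*Proof.* See Appendix A. ∎

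## 5. Main results: Collision avoidance for strongly convex pairs

The three theorems carry the same numbers as in [19]. The first describes how the KKT solution moves along a trajectory.

**Theorem 5.1 (KKT solution ODE).** *Let Assumption 2.3 hold, let $x(t)\in\mathcal D$, $t\ge t_0$, be differentiable, and let $\kappa>0$. Then $w^*(t):=w^*(x(t))$ is continuous and has a right derivative $\dot w^*=(\dot z^*,\dot\lambda^*)$ at every $t$. It solves the following ODE, whose coefficients and index sets are evaluated at $(x(t),w^*(t))$.*

1. *If $\mathcal J_2=\emptyset$, then*

   $$\dot w^*=Q^{-1}(V\dot x-\kappa e), \tag{5.1}$$

   *and the derivative is two-sided when $t>t_0$.*

2. *If $\mathcal J_2\ne\emptyset$, then $\dot z^*$ is the unique minimizer of*

   $$\begin{aligned}\min_{\mathring z}\quad&\tfrac12\mathring z^\top\nabla_z^2L\,\mathring z+(D_x\nabla_zL\,\dot x+\tilde e_1)^\top\mathring z\\ \text{s.t.}\quad&D_zA_{\mathcal J_1}\mathring z=-D_xA_{\mathcal J_1}\dot x+\tilde e_2,\\ &D_zA_{\mathcal J_2}\mathring z\le-D_xA_{\mathcal J_2}\dot x,\end{aligned} \tag{5.2}$$

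   *where $\tilde e_1=\kappa\nabla_zL-\kappa(D_zA_{\mathcal J_{0c}})^\top\lambda^*_{\mathcal J_{0c}}$ and $\tilde e_2=-\kappa A_{\mathcal J_1}$. The unique multipliers of the two constraints are $\dot\lambda^*_{\mathcal J_1}$ and $\dot\lambda^*_{\mathcal J_2}$, and $\dot\lambda^*_{\mathcal J_{0c}}=-\kappa\lambda^*_{\mathcal J_{0c}}$.*

*Proof.* See Appendix B. ∎

**Remark 5.2 (Meaning of the ODE).** In the second case, the right derivative is also what is established in [19, App. C]. A two-sided derivative need not exist (Section 6.1). The terms containing $\kappa$ were introduced in [19] to correct numerical drift, and they vanish on the exact KKT solution. We make no claim about numerical integration.

The second theorem supplies the gradient that appears in the CBF constraint.

**Theorem 5.3 (Derivative of minimum distance).** *Let Assumption 2.3 hold. Then $h$ is continuously differentiable on $\mathcal D$, with*

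$$D_xh(x)=\lambda^*(x)^\top D_xA(x,z^*(x)). \tag{5.3}$$

*Moreover, $D_xh$ is directionally differentiable on $\mathcal D$. If $A$ is $C^\infty$ and $r^i=r^j=1$, then $h$ is $C^\infty$ on $\mathcal D$.*

*Proof.* See Appendix C. ∎

Given $\alpha>0$, a weight $\Phi\succeq0$, and a nominal controller $u^{nom}$, the CBF-QP at $x\in\mathcal D$ is

$$\min_{u\in\mathcal U}\ \|u-u^{nom}(x)\|_\Phi^2\quad\text{s.t.}\quad\lambda^*(x)^\top D_xA(x,z^*(x))\,\big(f(x)+g(x)u\big)\ge-\alpha h(x). \tag{5.4}$$

**Theorem 5.4 (CBF-QP for strongly convex pairs).** *Let Assumption 2.3 hold for system (2.1). Let $u_{fb}:\mathcal X\to\mathcal U$ be measurable, with $u_{fb}(x)$ feasible for (5.4) at every $x\in\mathcal D$. Then every Filippov solution on $[t_0,T]$ with $x(t_0)\in\mathcal D$ satisfies*

$$h(x(t))\ge \exp(-\alpha(t-t_0))\,h(x(t_0))>0\qquad\forall t\in[t_0,T]. \tag{5.5}$$

*In particular, if (5.4) is feasible throughout $\mathcal D$, any measurable feedback that solves it there makes the system strongly safe. The cost function plays no role.*

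*Proof.* See Appendix D. ∎

**Remark 5.5 (First-order hypotheses suffice).** The proofs of Lemmas 4.1 and 4.2, the first assertion of Theorem 5.3, and Theorem 5.4 use no second derivatives. They remain valid if, in Definitions 2.1 and 2.2, $C^2$ is replaced by $C^1$ and positive definiteness by strict convexity of each $A^i_k(x^i,\cdot)$.

**Remark 5.6 (Several robots).** Appendix D also applies to finitely many strongly convex pairs, with one CBF constraint for each. Take $x$ to be the state of all robots and $\mathcal D$ the set on which the distances of all these pairs are positive, and apply the argument to each distance.

## 6. Examples

### 6.1. Example 1: The ODE requires right derivatives

Let $\mathcal C^i(x^i)$ be the unit disc in $\mathbb R^2$ defined by $\|z^i-x^i\|^2-1\le0$. Let $\mathcal C^j=[-2,0]^2$, defined by four affine inequalities. Assumption 2.3 holds.

Along $x^i(t)=(t,2)$, $t\ge-1$, the regions are disjoint and $z^{j*}(t)=(\min\{t,0\},0)$. This curve is not differentiable at $t=0$. The word "differentiable" in the summary in [19, §2.2] must therefore be read as in Theorem 5.1.

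### 6.2. Example 2: The Filippov operator must act on the joint system

Our proof, like [19, App. E], applies $F$ to the joint vector field. Applying it to each robot separately, as the notation of [19, Eq. (3.4)] might suggest, would make Theorem 5.4 false.

Take two intervals of radius one, centered at $x^i,x^j\in\mathbb R$ and defined by quadratic constraints as above. Let $\dot x=u\in[-1,1]^2$. The feedback $u^i=u^j=\operatorname{sign}(x^i+x^j)$ gives $D_xh\,\phi=0$, so it is feasible for (5.4).

On the line $x^i+x^j=0$, each robot's separate Filippov set is $[-1,1]$. These sets admit the trajectory $x(t)=(2-t,t-2)$, which starts in $\mathcal D$ and reaches contact at $t=1$. The joint Filippov set is $\{(c,c):|c|\le1\}$ and excludes this trajectory.

## 7. Conclusion

For strongly convex pairs, the saddle inequality yields uniqueness and continuity of the KKT solution and the gradient of the distance at collision-free states. Strong safety under any measurable feasible feedback follows from these first-order facts. Second derivatives enter only in the KKT solution ODE and the higher regularity of the distance, where one normalized limit replaces the general sensitivity theory.

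## Appendix A. Proof of Proposition 4.3

### A.1. The linearized system has at most one solution

Let $H=\nabla_z^2L$. Since $\lambda^{i*}$ is nonnegative and nonzero, every $y=(y^i,y^j)\ne0$ satisfies

$$y^\top Hy\ge2\|y^i-y^j\|^2+\textstyle\sum_k\lambda_k^{i*}\,y^{i\top}\nabla^2_{z^i}A^i_k\,y^i>0.$$

Let $\Delta$ denote the difference of two solutions of (4.1) for the same $v$, so that $\Delta a=D_zA\,\Delta\mathring z$. By (4.1b) and (4.1c), $\Delta\mathring\lambda_k\,\Delta a_k\ge0$ for every $k$. By (4.1a),

$$\Delta\mathring z^\top H\,\Delta\mathring z+\Delta\mathring\lambda^\top\Delta a=0.$$

Hence $\Delta\mathring z=0$, and then $(D_zA)^\top\Delta\mathring\lambda=0$. As $\Delta\mathring\lambda$ vanishes on $\mathcal J_{0c}$, LICQ gives $\Delta\mathring\lambda=0$.

### A.2. The difference quotients converge to a solution

Write $w=(z,\lambda)=w^*(x)$ and $w_p=(z_p,\lambda_p)=w^*(x_p)$. Set

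$$\rho_p=s_p+\|w_p-w\|.$$

By Lemma 4.2, $\rho_p\to0$. Every subsequence has a further subsequence along which

$$\frac{s_p}{\rho_p}\to\sigma\ge0,\qquad\frac{w_p-w}{\rho_p}\to\omega=(\mathring z,\mathring\lambda),\qquad\sigma+\|\omega\|=1.$$

Along it, $(x_p-x)/\rho_p\to\sigma v$, and therefore

$$\frac{A(x_p,z_p)-A(x,z)}{\rho_p}\to a:=D_xA\,(\sigma v)+D_zA\,\mathring z.$$

We check that $\omega$ solves (4.1) for the direction $\sigma v$. The $C^1$ function $\nabla_zL$ vanishes at $(x_p,w_p)$ and at $(x,w)$. Dividing the difference by $\rho_p$ and passing to the limit gives (4.1a). The remaining conditions follow from complementarity:

- If $k\in\mathcal J_1$, then eventually $(\lambda_p)_k>0$, so $A_k(x_p,z_p)=0=A_k(x,z)$. Thus $a_k=0$.
- If $k\in\mathcal J_{0c}$, then eventually $A_k(x_p,z_p)<0$, so $(\lambda_p)_k=0=\lambda_k$. Thus $\mathring\lambda_k=0$.
- If $k\in\mathcal J_2$, the numbers $A_k(x_p,z_p)/\rho_p\le0$ and $(\lambda_p)_k/\rho_p\ge0$ have product zero and tend to $a_k$ and $\mathring\lambda_k$. This gives (4.1c).

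If $\sigma=0$, then $\omega\neq0$ and $0$ would both solve (4.1) for the direction $0$, contrary to A.1. So $\sigma>0$, and $(w_p-w)/s_p\to\omega/\sigma$ along the subsequence. By positive homogeneity, $\omega/\sigma$ solves (4.1) for $v$.

Taking $x_p=x+s_pv$ shows that a solution exists. By A.1, the limit is the same for every subsequence, so the whole sequence converges.

### A.3. The nondegenerate case

The equation $Q\mathring w=Vv$ consists of (4.1a) and the equations $\lambda_ka_k+A_k\mathring\lambda_k=0$. When $\mathcal J_2=\emptyset$, the latter are equivalent to (4.1b). Thus $Q\mathring w=Vv$ is exactly (4.1). By A.1 with $v=0$, the square matrix $Q$ is invertible. ∎

## Appendix B. Proof of Theorem 5.1

Continuity follows from Lemma 4.2. Proposition 4.3 with $x_p=x(t+s_p)$ shows that the right derivative exists and equals $\mathring w(\dot x(t))$. By (3.2), the terms $e$, $\tilde e_1$, $\tilde e_2$, and $\lambda^*_{\mathcal J_{0c}}$ all vanish.

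If $\mathcal J_2=\emptyset$, this gives (5.1). Since $\mathring w(\cdot)$ is then linear, taking $x_p=x(t-s_p)$ shows that the left derivative is the same.

Otherwise, (4.1) with $v=\dot x(t)$ consists of $\mathring\lambda_{\mathcal J_{0c}}=0$ and the KKT conditions of (5.2), with multipliers $\mathring\lambda_{\mathcal J_1}$ and $\mathring\lambda_{\mathcal J_2}$. This QP is convex and satisfies LICQ, so these conditions characterize its minimizers and multipliers. Their only solution is $\mathring w(\dot x(t))$. ∎

## Appendix C. Proof of Theorem 5.3

### C.1. The gradient

Let $(z,\lambda)$ and $(z',\lambda')$ be KKT solutions at $x$ and $x'$. By (3.3), $h(x')\ge L(x',z',\lambda)$ and $h(x)\le L(x,z',\lambda)$. Subtracting, and then exchanging the roles of $x$ and $x'$, we obtain

$$\lambda^\top\big[A(x',z')-A(x,z')\big]\ \le\ h(x')-h(x)\ \le\ \lambda'^\top\big[A(x',z)-A(x,z)\big]. \tag{C.1}$$

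Let $x\in\mathcal D$ and $x'\to x$. Then $(z',\lambda')\to(z,\lambda)$ by Lemma 4.2. By the mean value theorem and the continuity of $D_xA$, both bounds in (C.1) equal

$$\lambda^\top D_xA(x,z)(x'-x)+o(\|x'-x\|).$$

This proves (5.3), whose right side is continuous by Lemma 4.2.

Inequality (C.1) also holds outside $\mathcal D$. With the local bound in Lemma 4.2, it shows that $h$ is locally Lipschitz on all of $\mathcal X$, as required of a nonsmooth CBF in [19, Def. 3.6].

### C.2. Higher regularity

By (5.3), $D_xh$ is a $C^1$ function of $(x,w^*(x))$. It is therefore directionally differentiable by Proposition 4.3.

Suppose that $A$ is $C^\infty$ and $r^i=r^j=1$. Both multipliers are positive by Lemma 4.1, so $\mathcal J_2=\emptyset$ and $Q=D_we$ is invertible. By the implicit function theorem, the zeros of $e$ near $(x,w^*(x))$ form the graph of a $C^\infty$ function of the state. Since $w^*$ is continuous and $e(x',w^*(x'))=0$, this function agrees with $w^*$ near $x$. Hence $h=d\circ z^*$ is $C^\infty$. ∎

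## Appendix D. Proof of Theorem 5.4

Let $\phi=f+gu_{fb}$. By (5.3), feasibility means that $D_xh\,\phi+\alpha h\ge0$ on $\mathcal D$.

Fix $x\in\mathcal D$ and $\varepsilon>0$. Near $x$, the functions $h$ and $D_xh$ are continuous and $\phi$ is bounded. Hence, for all $x'$ in a small ball $\mathcal B_\delta(x)\subset\mathcal D$,

$$D_xh(x)\phi(x')+\alpha h(x)\ \ge\ D_xh(x')\phi(x')+\alpha h(x')-\varepsilon\ \ge\ -\varepsilon.$$

The set $\{v:D_xh(x)v+\alpha h(x)\ge-\varepsilon\}$ is closed and convex, so by (3.1) it contains $F[\phi](x)$. Letting $\varepsilon\downarrow0$ gives

$$D_xh(x)v+\alpha h(x)\ge0\qquad\text{for all }x\in\mathcal D,\ v\in F[\phi](x). \tag{D.1}$$

Now take a Filippov solution starting in $\mathcal D$, and an interval $[t_0,t]$ on which it stays in $\mathcal D$. Since $h$ is $C^1$ there, the function $s\mapsto\exp(\alpha s)\,h(x(s))$ is absolutely continuous on $[t_0,t]$. By (D.1), its derivative is nonnegative almost everywhere. So (5.5) holds at $t$.

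If the solution ever left $\mathcal D$, the continuous function $h\circ x$ would have a first zero $\tau>t_0$. Letting $t\uparrow\tau$ in (5.5) would give $h(x(\tau))>0$, a contradiction. Thus (5.5) holds on all of $[t_0,T]$. ∎
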